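# Selective Nonparametric Regression Converges at the Harmonic Mean of Local and Global Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a regression estimator converge faster if it may abstain? We answer this question when the regression function has smoothness $s_0$ everywhere and a higher smoothness $s$ on an unknown set of arbitrary shape. Under heteroskedastic noise, at any fixed coverage below the mass of that set, the minimax squared error on accepted inputs has order $n^{-2\bar s/(2\bar s+d)}$, where $\bar s$ is the harmonic mean of $s$ and $s_0$. Abstention therefore gains a power of $n$, but no uncertainty score recovers the rate available to a learner who is told the set. One procedure, built from local lack-of-fit tests, attains the optimal rate without knowing either smoothness and without logarithmic loss. We also find the minimax rates for constant noise with an unrestricted design and for the Chow risk. Finally, we show that repeated labels remove the barrier, up to logarithms.

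**Keywords:** selective regression, prediction with abstention, minimax rates, lack-of-fit testing, adaptation

## 1. Introduction

A model that may abstain should predict where its error is small. In regression, the error at a point has two parts: the noise variance $\sigma^2(x)$ and the estimation error $(\hat f(x)-f(x))^2$. Nonparametric theory for selective regression lets the first part decide and treats the second as a remainder. It therefore does not say whether abstention can speed up learning, and it gives no guidance when the noise is constant. We determine how well a learner can find the inputs on which its own estimate is accurate.

**Related Works.** The reject option goes back to Chow (1970), and El-Yaniv and Wiener (2010) studied its risk–coverage trade-off. In classification, abstention can yield faster rates (Bousquet and Zhivotovskiy, 2021). In regression, Wiener and El-Yaniv (2012) used it to track the best function in a class pointwise. Zaoui et al. (2020) analyzed plugin rules that threshold an estimate of $\sigma^2$. Noskov, Fishkov and Panov (2023), whose work is our starting point, replaced the plugin rule by a test of $\sigma^2(x)\ge\lambda$. The last two papers assume a single global smoothness and prove upper bounds in which accepted predictions converge at the usual rate.

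Spatially adaptive estimators are more accurate where $f$ is smoother (Lepski et al., 1997), but confidence intervals cannot reflect this (Low, 1997) without assumptions such as local self-similarity (Patschkowski and Rohde, 2019). Partial adaptation to *global* smoothness is possible for confidence balls (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006) and for bands with average coverage (Cai et al., 2014). Aronow and Lopatto (2026a) obtained adaptive balls without smoothness of the design, and we use their coercivity inequality. The effective smoothness for confidence balls is $\min(s,2s_0)$. Our problem has a strictly smaller one whenever $s>s_0$.

Our statistic is a local version of the test of Zheng (1996). Our lower bound combines the mixture method of minimax testing (Ingster and Suslina, 2003) with the moment matching of Wang et al. (2008). Two-scale priors, and exponents of a similar algebraic form, appear in the estimation of variance functions (Shen et al., 2020) and treatment effects (Kennedy et al., 2024).

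**Setup.** The function $f$ is $s_0$-smooth everywhere and $s$-smooth at the points of an unknown set of mass at least $\theta_*$. The learner must predict on a fraction $\theta$ of the inputs. Write
$$\psi_n(s)=n^{-2s/(2s+d)},\qquad \bar s=\frac{2}{1/s+1/s_0}.$$
Without abstention the optimal error is $\psi_n(s_0)$. A learner who is told the smooth set attains $\psi_n(s)$ on it.

We make four **contributions**.

- For $\theta<\theta_*$, we prove that the minimax error on accepted inputs is $\psi_n(\bar s)$.
- We construct one predictor and one uncertainty score that attain this rate adaptively. The guarantee persists under covariate shift.
- We find the minimax rates for constant noise and for the Chow risk. They show when a residual variance statistic is the right tool for abstention.
- We show that repeated labels give $\psi_n(s)$ up to logarithms, with no smoothness outside the smooth set.

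Section 2 defines the risks, Section 3 describes the method, and Section 4 states the results. Section 5 lists what remains open. Full proofs are in the appendices.

## 2. Regression with Abstention

We observe $n$ independent copies of $(X,Y)$, where $X$ has law $P$ on $\mathcal X=[0,1)^d$. Let $f(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}[Y\mid X=x]$. A *selective predictor* is a data-dependent pair $(\hat f,\hat A)$, where $\hat A$ is the set of accepted inputs. Its *coverage* is $P(\hat A)$. Its *selective error* and its *Chow risk* with abstention cost $\lambda$ are
$$\mathcal E(\hat f,\hat A)=\frac1{P(\hat A)}\int_{\hat A}(\hat f-f)^2dP,\qquad \mathcal R_\lambda=\lambda+\int_{\hat A}\big\{\sigma^2+(\hat f-f)^2-\lambda\big\}dP .$$
For constant $\sigma$, the mean squared prediction error on accepted inputs equals $\sigma^2+\mathcal E$.

Abstention is commonly driven by a data-dependent *score* $S:\mathcal X\to\mathbb R\cup\{\infty\}$. Put $q_\theta=\inf\{t:P(S\le t)\ge\theta\}$. The *risk–coverage curve* of $(\hat f,S)$ is the random function
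$$\mathrm{RC}(\theta)=\mathcal E\big(\hat f,\{S\le q_\theta\}\big).$$
The quantile $q_\theta$ can be estimated from unlabeled inputs.

## 3. Abstention via Testing of the Fit

**Model 1.** $Y=f(X)+\sigma(X)\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and $f,\sigma$ are measurable with $|f|\le1$ and $0\le\sigma\le1$.

**Assumption 1.** $P$ has a density $p$ with $0<p_-\le p\le p_+$. The bounds are known, and $p$ is otherwise arbitrary.

### 3.1 Construction of the Test

Fix a degree $\ell\ge0$. Write $|A|$ for Lebesgue measure. Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Let $V_j$ be the space of functions that are polynomials of degree at most $\ell$ on each such cube. Denote by $\Pi_j$ the orthogonal projection onto $V_j$ in $L_2(dx)$, and by $K_j$ its kernel. Set
$$b_j(A)=\int_A(f-\Pi_jf)^2dx,\qquad b_j=b_j(\mathcal X).$$

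We cut three blocks $\mathcal D_1,\mathcal D_2,\mathcal D_3$ from the data, with independent Poisson lengths of mean $N=n/6$. The data run out with probability $e^{-\Omega(n)}$, in which case we abstain. This event affects none of our bounds, so we treat the blocks as independent Poisson processes.

The *pilot* $g_j\in V_j$ is computed from $\mathcal D_1$ as follows. For $Q\in\mathcal Q_j$, let $\phi_Q$ be a polynomial basis that is orthonormal for the uniform law on $Q$. Put $m=N|Q|$ and $\hat\Gamma=m^{-1}\sum_{X_i\in Q}\phi_Q(X_i)\phi_Q(X_i)^\top$. If $\hat\Gamma\succeq(p_-/2)I$, let $\hat c$ be the least squares coefficient vector projected onto the unit ball. Otherwise let $\hat c=0$. On $Q$, set $g_j=\hat c^\top\phi_Q$.

We test the pilot at a finer level $k\ge j$. For $g\in V_k$ and a union $A$ of cubes of $\mathcal Q_k$, define on a given block
$$U_k(g,A)=\frac1{N^2}\sum_{i\ne i'}K_k(X_i,X_{i'})\,\{Y_i-g(X_i)\}\{Y_{i'}-g(X_{i'})\}\,\mathrm I\{X_i\in A\}.$$
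Since the diagonal is omitted, the mean of $U_k$ does not depend on $\sigma$.

### 3.2 Abstention Algorithm

The error levels are $t_l=2^{ld/2}/N$. Let $l_1$ be the largest integer with $t_{l_1}\le1$, and let $j_0$ be the smallest integer with $2^{j_0d/2}\ge\log^4n$. For $\beta\in(0,1)$ put $\kappa=C_0/\beta$, where $C_0$ is a sufficiently large constant depending only on $d,\ell,p_\pm$.

> **Algorithm 1: Local tests with a global audit**
>
> For each $l$ with $2j_0\le l\le l_1$:
>
> 1. *Test.* For $j_0\le j\le l/2$, let $A_{l,j}$ be the union of the cubes $Q\in\mathcal Q_j$ for which $U_{l-j}(g_j,Q)\le\kappa t_l|Q|$ on $\mathcal D_2$.
> 2. *Audit.* The pair $(l,j)$ passes if $U_{l'-j_0}(g_j,A_{l,j})\le\kappa^3t_{l'}$ on $\mathcal D_3$ for all $l'$ with $l\le l'\le l_1$.
> 3. *Select.* Let $\hat\jmath(l)$ be the largest $j$ that passes, and put $A_l=A_{l,\hat\jmath(l)}$. If none passes, put $A_l=\varnothing$.
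>
> For an input $x$, find the smallest $l$ with $x\in A_l$. Return $S(x)=t_l$ and $\hat f(x)=g_{\hat\jmath(l)}(x)$. If there is no such $l$, return $S(x)=\infty$ and $\hat f(x)=0$.

## 4. Theoretical guarantees

Model 1 holds throughout. Fix $L>0$. We call $f$ *$s$-regular at $x$* if some polynomial $\pi$ of degree less than $s$ satisfies
$$|f(y)-\pi(y)|\le L\|y-x\|_\infty^s\quad\text{for all }y\in\mathcal X.$$
This is the usual pointwise Hölder condition. The set $G_s(f)$ of such points is relatively closed, and we assume nothing about its shape. We call $f$ *$s$-Hölder* if $G_s(f)=\mathcal X$. Fix $0<s_0\le s\le\ell+1$ and $\theta_*\in(0,1)$.

**Assumption 2.** The function $f$ is $s_0$-Hölder.

**Assumption 3.** $P(G_s(f))\ge\theta_*$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They do not depend on $n$ or on the law of $(X,Y)$.

**Theorem 1.** *Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3, and let $\theta\in(0,1]$. There are constants $c,C>0$ for which the following hold.*

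*(a) If $\theta\le\theta_*-p_+\beta$, then Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(\mathrm{RC}(\theta)>C\psi_n(\bar s)\big)\le\beta .$$

*(b) Every sequence of selective predictors satisfies*
$$\lim_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(P(\hat A)<\theta\ \text{ or }\ \mathcal E(\hat f,\hat A)\ge c\,\psi_n(\bar s)\big)=1,$$
*even if $P$ is known to be uniform.*

*(c) If $\theta>\theta_*$, then (b) holds with $s_0$ in place of $\bar s$. So does the conclusion of (a), provided $\theta\le1-p_+\beta$.*

For example, take $d=4$, $s_0=1$ and $s=3$. The rate is $n^{-1/3}$ without abstention, $n^{-3/7}$ with abstention, and $n^{-3/5}$ if the smooth set is revealed. Since $\bar s<2s_0$, abstention never doubles the effective smoothness. Part (b) applies to every method of uncertainty estimation, even if $f$ is smooth on 99% of the inputs and only 1% must be accepted.

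Algorithm 1 does not use $s$, $s_0$, $L$, $\theta_*$ or $\sigma$. Adaptation costs only a constant here, whereas it costs a power of $\log\log n$ in testing itself (Spokoiny, 1996). Part (a) follows from the next result, which needs no smoothness.

**Theorem 2.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) Put $\tau_n=\log n\cdot\min_{k\ge0}\big(b_k+2^{kd/2}n^{-1}\log^4n\big)$. With probability at least $1-C/\log n$,*
$$\int_{\{S\le t\}}(\hat f-f)^2dx\le C(t+\tau_n)\quad\text{for all }t>0 .$$

*(b) Let $j_0\le j\le k$ and $t=t_{j+k}\le1$, and suppose $b_k\le t$. Let $G$ be a measurable set such that $b_i(Q)\le t|Q|$ whenever $i\ge j$ and $Q\in\mathcal Q_i$ meets $G$. Then $|G\setminus\{S\le t\}|\le\beta$ with probability at least $1-\beta-C/\log n$.*

Both statements concern Lebesgue measure. They therefore transfer at once to every test distribution with a bounded density, without retraining. Their proof uses only the first two conditional moments of $Y$.

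When the noise is constant or smooth, a large residual variance is also evidence of a poor fit. This leads to the rate
$$\rho_n=\min\big\{\psi_n(\bar s),\ n^{-2s/(4s+d)}\big\}.$$

**Theorem 3.** *Let $s_0<s$ and $0<\theta<\theta_*$. Consider all laws with an unknown constant $\sigma$ and an arbitrary $P$ that satisfy Assumptions 2 and 3. Then*
$$\inf_{\hat f,S}\ \sup\ \mathbb E\,\mathrm{RC}(\theta)\asymp\rho_n .$$
*If Assumption 2 is dropped, the minimax rate is $n^{-2s/(4s+d)}$.*

The first term of $\rho_n$ is strictly smaller when $1/s_0-1/s<4/d$. We call this the *lack-of-fit regime*, and its complement the *residual regime*. In the residual regime, the local mean squared residual is an optimal score. For $s=1$ it is computed on cubes of side $n^{-1/(d+4)}$. This is a histogram analogue of the variance statistic of Noskov et al. (2023), with the same order of bandwidth.

For the Chow risk we compete with an oracle that knows $f$ and $\sigma$ but may predict only on $G_s(f)$. Its risk is
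$$\mathcal R^*_{\lambda,s}=\lambda-\int_{G_s(f)}(\lambda-\sigma^2)_+\,dP .$$
For $s=s_0$ this is the Bayes risk.

**Theorem 4.** *Let $\lambda\in(0,1)$ and $0<\gamma\le\ell+1$. Consider all laws satisfying Assumptions 1 and 2 for which $\sigma^2$ is $\gamma$-Hölder. Then*
$$\inf_{\hat f,\hat A}\ \sup\ \big(\mathbb E\mathcal R_\lambda-\mathcal R^*_{\lambda,s}\big)\asymp n^{-\gamma/(2\gamma+d)}+\rho_n .$$
*If $\hat A$ is fixed to be $\{\sigma^2<\lambda\}$, the supremum is at least $c\,\psi_n(s_0)$ for every $\hat f$.*

Thus thresholding even the *true* variance loses a power of $n$ when $s>s_0$ and $\gamma/(2\gamma+d)>2s_0/(2s_0+d)$.

The last result traces the gap between $\bar s$ and $s$ to the sampling scheme. Johnson et al. (2024) used paired labels to separate noise from model error. We use all dyadic numbers of repetitions, following Levin's work investment strategy (see Goldreich, 2017).

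**Theorem 5.** *Suppose the learner draws inputs from $P$ and may request several independent labels at each, with at most $n$ labels in total. Let $0<\theta<\theta_*$. Under Assumption 3 alone, a procedure whose repetition counts are fixed in advance attains*
$$\mathbb E\,\mathrm{RC}(\theta)\lesssim(n^{-1}\log^3n)^{2s/(2s+d)}.$$

| Setting | Error on accepted inputs |
|---|---|
| $\theta>\theta_*$ | $\asymp\psi_n(s_0)$ |
| $\theta<\theta_*$, arbitrary $\sigma(\cdot)$ | $\asymp\psi_n(\bar s)$ |
| $\theta<\theta_*$, constant $\sigma$ | $\asymp\min\{\psi_n(\bar s),\,n^{-2s/(4s+d)}\}$ |
| $\theta<\theta_*$, repeated labels | $\lesssim\psi_n(s)\log^3n$ |

*Table 1: The rates in Theorems 1, 3 and 5.*

### 4.1 Sketch of the Proof

A cube of level $j$ contains about $n2^{-jd}$ observations. Up to a squared error $2^{-2ks_0}$, the pilot's residual on this cube lies in a space of dimension about $2^{(k-j)d}$. Its mean square can be detected at the scale $\sqrt{\text{dimension}}/\text{sample size}$. The selective error is therefore of order
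$$2^{-2js}+2^{-2ks_0}+\frac{\sqrt{2^{jd}\,2^{kd}}}{n}.$$
The variance term involves the geometric mean of two model dimensions, and minimizing over $j,k$ gives the harmonic mean of the two smoothness indices. The audit pools all accepted cubes, so it is far more sensitive than a local test. This surplus pays for the search over scales.

For the lower bound, we place fine random oscillations in a random subset of the coarse cubes. Their amplitude is too small to destroy regularity one cube away. It is also too small for the data to reveal which cubes were chosen. The posterior variance of $f(x)$ then stays close to its prior value at most points, so the learner has no safe region to select.

## 5. Conclusion

Abstention accelerates nonparametric regression when smoothness varies over the input space, and a testing problem determines the size of the gain. We have not treated the boundary coverage $\theta=\theta_*$, Theorem 1 without density bounds, or Theorem 4 under a margin condition. The procedures for Theorems 3–5 use the smoothness indices. The constants in Algorithm 1 were chosen for the proof, and we have not evaluated it numerically.

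## Appendix A. Auxiliary Results

### A.1 Notation

We assume that $n$ is large. A cube is *good* if it meets $G_s(f)$. The definition of regularity and Assumption 2 give, respectively,
$$b_j(Q)\le L^22^{-2js}|Q|\ \text{ for good }Q\in\mathcal Q_j,\qquad b_k\le L^22^{-2ks_0}.\tag{1}$$

Let $t^\circ$ solve $Nt=(L^2/t)^{d/(4s)+d/(4s_0)}$. The *balanced levels* $j\le k$ are the smallest integers with $L^22^{-2js}\le t^\circ$ and $L^22^{-2ks_0}\le t^\circ$. They satisfy
$$t^\circ\le t_{j+k}\le2^dt^\circ,\qquad t^\circ\asymp\psi_n(\bar s).\tag{2}$$
In the lack-of-fit regime we have $d/(2s_0)<1+d/(4s)+d/(4s_0)$, and hence
$$2^{kd}=o(n),\qquad n^{-2s_0/d}=o(\psi_n(\bar s)).\tag{3}$$

### A.2 A deviation inequality

**Lemma 1.** *Let $T$ have mean $u\ge0$ and variance $\lesssim u\nu+\nu^2$. Then $Z=(|T-u|-u/2)_+$ satisfies*
$$u/2-Z\le T\le3u/2+Z,\qquad\mathbb EZ\lesssim\nu .$$

*Proof.* The two-sided bound is immediate. If $u\le\nu$, use $\mathbb EZ\le(\operatorname{Var}T)^{1/2}$. If $u>\nu$, use $Z\le(T-u)^2/(2u)$. ∎

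### A.3 The pilot and the test statistic

The next two lemmas use Assumption 1. Their constants depend only on $d,\ell,p_\pm$. Write $e_j(A)=\int_A(g_j-f)^2dx$.

**Lemma 2.** *We have $\|g_j\|_\infty\lesssim1$, and $\mathbb Ee_j(Q)\lesssim b_j(Q)+1/N$ for $Q\in\mathcal Q_j$.*

*Proof.* By scaling, $\|\phi_Q(x)\|\lesssim1$ on $Q$, which gives the first claim. Write $\Pi_jf=c^\top\phi_Q$ on $Q$, so that $\|c\|\le1$.

We have $\mathbb E\hat\Gamma\succeq p_-I$, and the entries of $\hat\Gamma$ have variance $O(1/m)$. By Chebyshev's inequality, the check on $\hat\Gamma$ fails with probability $O(1/m)$. When it succeeds,
$$\|\hat c-c\|\le\frac2{p_-}\Big\|\frac1m\sum_{X_i\in Q}\phi_Q(X_i)\{Y_i-\Pi_jf(X_i)\}\Big\| .$$
The vector on the right has total variance $O(1/m)$, and its mean has squared norm $O(b_j(Q)/|Q|)$. Finally, $e_j(Q)=b_j(Q)+|Q|\,\|\hat c-c\|^2$. ∎

**Lemma 3.** *Let $k\ge j$, and let $A$ be a union of cubes of $\mathcal Q_k$. Compute $U=U_k(g_j,A)$ on a block independent of $(g_j,A)$. There is $Z\ge0$ such that*
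$$e_j(A)\le C_1\{U+Z+b_k(A)\},\qquad U\le C_1e_j(A)+Z,\qquad\mathbb E[Z\mid g_j,A]\lesssim\nu:=\frac{\sqrt{|A|2^{kd}}}N .$$

*Proof.* Condition on $(g_j,A)$ and assume $A\neq\varnothing$, so that $\nu\ge1/N$. Put $w=(f-g_j)\mathrm I_A$ and $F=\Pi_k(wp)$.

Consider a symmetric kernel $h$ and a Poisson process with intensity $N\Lambda$. By the Mecke formula, the sum of $h$ over ordered pairs of distinct points has mean $N^2\iint h\,d\Lambda^2$ and variance
$$4N^3\int\Big(\int h\,d\Lambda\Big)^2d\Lambda+2N^2\iint h^2d\Lambda^2.$$
We have $\mathbb E[(Y-g_j(X))^2\mid X]\lesssim1$ and $\iint_{A\times A}K_k^2\lesssim|A|2^{kd}$. Therefore
$$u:=\mathbb EU=\|F\|_2^2\le p_+^2e_j(A),\qquad\operatorname{Var}U\lesssim u/N+\nu^2 .$$

For a lower bound on $u$ we use the argument of Aronow and Lopatto (2026a, Lemma 2.2). Since $w-\Pi_kw=(f-\Pi_kf)\mathrm I_A$,
$$\sqrt u\,\|w\|_2\ge\langle wp,\Pi_kw\rangle\ge p_-\|w\|_2^2-p_+\|w\|_2\sqrt{b_k(A)} .$$
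Hence $e_j(A)\lesssim u+b_k(A)$. Apply Lemma 1. ∎

### A.4 Ranking cubes under an arbitrary design

Here $g$ is the least squares fit over $V_j$ on $\lfloor n/3\rfloor$ observations, clipped to $[-1,1]$. Let $\bar e(x)$ be the $P$-average of $(g-f)^2$ over the cube of $\mathcal Q_j$ that contains $x$. We ignore cubes of zero mass.

**Lemma 4.** *Let Assumption 3 hold and let $0<\theta<\theta_*$. Suppose $S$ is constant on the cubes of $\mathcal Q_j$ and*
$$\bar e/12-Z\le S-c_0\le12\,\bar e+Z\tag{4}$$
*for a number $c_0$ and a random function $Z\ge0$. Then $(g,S)$ satisfies*
$$\mathbb E\,\mathrm{RC}(\theta)\lesssim2^{-2js}+\frac{2^{jd}\log n}{n}+\mathbb E\int Z\,dP .$$

*Proof.* Shifting $S$ does not change the curve, so take $c_0=0$. Let $G^+$ be the union of the good cubes. The set $\{S\ge q_\theta\}$ has mass at least $1-\theta$, so it meets $G^+$ in mass at least $\theta_*-\theta$. Also, $\{S\le q_\theta\}$ is a union of cubes of mass at least $\theta$. Thus (4) gives
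$$(\theta_*-\theta)\,q_\theta\le\int_{G^+}(12\bar e+Z)\,dP,\qquad\mathrm{RC}(\theta)\le12q_\theta+\frac{12}\theta\int Z\,dP .$$

Theorem 11.3 of Györfi et al. (2002) applies to any design when $|f|\le1$ and $\sigma\le1$. It bounds the expected squared $L_2(P)$ error of clipped least squares over a linear space $V$, with $m$ observations, by
$$C\frac{(1+\log m)\dim V}{m}+8\inf_{v\in V}\|v-f\|^2_{L_2(P)}.$$
Our fit is computed separately on each cube, so we may apply it to the labels $Y\,\mathrm I\{X\in G^+\}$. This gives $\mathbb E\int_{G^+}\bar e\,dP\lesssim2^{-2js}+2^{jd}\log n/n$. ∎

We also use the standard bound for the number $N_Q$ of points, out of $m$, that fall in $Q$:
$$P(Q)\,\mathbb E(N_Q+1)^{-1}\le(m+1)^{-1}.\tag{5}$$

### A.5 Estimation of the variance function

The following estimator uses local contrasts that annihilate polynomials, as in Aronow and Lopatto (2026b) and Dobriban et al. (2026). A crude rate is enough for our purpose.

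**Lemma 5.** *In the setting of Theorem 4, there is an estimator based on $\mathcal D_3$ with*
$$\mathbb E\|\hat\sigma^2-\sigma^2\|_1\lesssim n^{-\gamma/(2\gamma+d)}+n^{-2s_0/d}.$$

*Proof.* Choose levels $i$ and $k'$ with $2^i\asymp n^{1/(2\gamma+d)}$ and $1\le N2^{-k'd}<2^d$. Call $D\in\mathcal Q_{k'}$ *usable* if it contains exactly $\dim V_0+1$ points. These events are independent, and each has probability at least some $c_*>0$.

For a usable $D\subset Q\in\mathcal Q_i$, choose a unit vector $w$ orthogonal to the values of all polynomials of degree at most $\ell$ at the points of $D$. The choice depends only on these points. Put
$$T_D=\Big(\sum_aw_aY_a\Big)^2,\qquad\bar\phi_D=\sum_aw_a^2\,\phi_Q(X_a).$$
For other $D$, set both to zero.

Let $\vartheta^\top\phi_Q$ approximate $\sigma^2$ on $Q$ within $L2^{-i\gamma}$, so that $\|\vartheta\|\le1+L$. Given the design, $T_D$ has mean $\sum_aw_a^2\sigma^2(X_a)+(\sum_aw_af(X_a))^2$. This differs from $\vartheta^\top\bar\phi_D$ by $O(2^{-i\gamma}+n^{-2s_0/d})$. Also $\mathbb ET_D^2\lesssim1$.

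The cube $Q$ contains $m=2^{(k'-i)d}\asymp n2^{-id}$ subcubes. For usable $D$, we have $\bar\phi_D=\phi_Q(x)+O(2^{i-k'})$ uniformly in $x\in D$. Hence the matrix $m^{-1}\sum_D\bar\phi_D\bar\phi_D^\top$ has mean $\succeq(c_*-o(1))I$, and its entries have variance $O(1/m)$.

Regress $T_D$ on $\bar\phi_D$ with the same safeguards as for the pilot, using the threshold $c_*/2$ and the radius $1+L$. The argument of Lemma 2 gives
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\lesssim2^{-2i\gamma}+n^{-4s_0/d}+1/m.$$
Set $\hat\sigma^2=\hat\vartheta^\top\phi_Q$ on $Q$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Condition on $\mathcal D_1$ and $\mathcal D_2$. The algorithm computes $O(\log^3n)$ audit statistics. For one with index $l'$, Lemma 3 applies with
$$\nu\le2^{(l'-j_0)d/2}/N\le t_{l'}/\log^4n.$$
Let $\Omega$ be the event that $Z\le t_{l'}$ for all of them. Markov's inequality and a union bound give $\mathbb P(\Omega^c)\lesssim1/\log n$.

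**Part (a).** On $\Omega$, Lemma 3 shows that every passing pair satisfies
$$e_j(A_{l,j})\lesssim t_{l'}+b_{l'-j_0}\qquad\text{for }l\le l'\le l_1 .$$
Let $k^*$ attain the minimum in $\tau_n$, and note that $t_{k^*+j_0}+b_{k^*}\asymp\tau_n/\log n$. If $k^*+j_0\le l_1$, take $l'=\max(l,k^*+j_0)$. Since $b_k$ is nonincreasing, we obtain
$$e_j(A_{l,j})\lesssim t_l+\tau_n/\log n .$$
If $k^*+j_0>l_1$, then $\tau_n/\log n\gtrsim1$ and the same bound is trivial.

The error on $\{S\le t\}$ is at most the sum of $e_{\hat\jmath(l)}(A_l)$ over the levels with $t_l\le t$. There are $O(\log n)$ such levels, and the $t_l$ grow geometrically. This proves (a).

**Part (b).** Put $l=j+k$. For a local test at level $l$ on a cube $Q\in\mathcal Q_i$, Lemma 3 applies with $\nu=t|Q|\ge1/N$. The constants $C_2,C_3$ below depend only on $d,\ell,p_\pm$.

We first show that $(l,j)$ passes. Each cube $Q\subset A_{l,j}$ of level $j$ satisfies
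$$e_j(Q)\le C_1\{\kappa t|Q|+Z_Q+b_k(Q)\}.$$
Summing and using $b_k\le t$ gives $\mathbb Ee_j(A_{l,j})\le C_2\kappa t$. If $C_0\ge C_2$, then $e_j(A_{l,j})\le\kappa^2t$ with probability at least $1-\beta$. On this event and $\Omega$, each audit statistic of the pair is at most $C_1\kappa^2t+t_{l'}$. This is at most $\kappa^3t_{l'}$ if $C_0\ge C_1+1$. Hence $\hat\jmath(l)\ge j$.

Next we show that every candidate of level at least $j$ covers most of $G$. Let $j\le i\le l/2$, and let $Q\in\mathcal Q_i$ meet $G$. Lemmas 2 and 3 give
$$\mathbb E\big(U_{l-i}(g_i,Q)\big)_+\lesssim b_i(Q)+1/N+t|Q|\le3t|Q|.$$
Thus $Q$ is rejected with probability at most $C_3/\kappa$, which is at most $\beta/2$ if $C_0\ge2C_3$.

Decisions on different cubes of $\mathcal Q_i$ are independent. So $|G\setminus A_{l,i}|$ has mean at most $\beta/2$ and variance at most $2^{-id}$. By Chebyshev's inequality, it exceeds $\beta$ for some such $i$ with probability at most
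$$4\beta^{-2}\sum_{i\ge j_0}2^{-id}\lesssim1/\log n.$$
Since $A_{l,\hat\jmath(l)}\subset\{S\le t\}$, part (b) follows. ∎

### B.2 Upper bounds in Theorem 1

Take the balanced levels and $G=G_s(f)$. By (1) and (2), the hypotheses of Theorem 2(b) hold with $t\asymp\psi_n(\bar s)$. On the event in that statement, $P(S\le t)\ge\theta_*-p_+\beta\ge\theta$, and so $q_\theta\le t$. Theorem 2(a) then gives $\mathrm{RC}(\theta)\le Cp_+(t+\tau_n)/\theta$. By (1),
$$\tau_n\lesssim\log n\cdot(n^{-1}\log^4n)^{4s_0/(4s_0+d)}=o(\psi_n(\bar s)),$$
because $\bar s<2s_0$. This proves (a). For the upper bound in (c), repeat the argument with $s=s_0$ and $G=\mathcal X$. ∎

### B.3 Upper bound in Theorem 3

Use three blocks of size $\lfloor n/3\rfloor$, and compute $g$ of Section A.4 from the first. For $Q\in\mathcal Q_j$, let $\mathbf y,\mathbf f,\mathbf g\in\mathbb R^{N_Q}$ list the values of $Y,f,g$ at the points of the second block in $Q$. If $N_Q=0$, put $S=0$ on $Q$. Then (4) holds there with $Z=O(1)$, in agreement with the bounds below.

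**Residual regime.** Take $2^j\asymp n^{1/(4s+d)}$ and $S=\|\mathbf y-\mathbf g\|^2/N_Q$. Given $g$ and $N_Q\ge1$, this has mean $\sigma^2+\bar e$ and variance $O(1/N_Q)$. So (4) holds with $c_0=\sigma^2$ and $Z=|S-\sigma^2-\bar e|$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\int Z\,dP\lesssim\sum_Q\sqrt{P(Q)/n}\le\sqrt{2^{jd}/n}.$$
Lemma 4 gives the rate $n^{-2s/(4s+d)}$. Assumption 2 was not used.

**Lack-of-fit regime.** Take the balanced levels. Let $\hat\sigma^2$ be the residual mean square of least squares over $V_k$ on the third block. By (3) it has $\asymp n$ degrees of freedom, and therefore
$$\epsilon_n:=\mathbb E|\hat\sigma^2-\sigma^2|\lesssim2^{-2ks_0}+n^{-1/2}.$$
Let $\mathbf P$ be the orthogonal projection of $\mathbb R^{N_Q}$ onto the value vectors of $V_k$. Its rank $r_Q$ is at most $r=2^{(k-j)d}\dim V_0$. On $Q$ define
$$S=\big(\|\mathbf P\mathbf y-\mathbf g\|^2-\hat\sigma^2r_Q\big)/N_Q .$$
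We use three facts.

- Given $g$ and the design, $\|\mathbf P\mathbf y-\mathbf g\|^2-\sigma^2r_Q$ has mean $u=\|\mathbf P\mathbf f-\mathbf g\|^2$ and variance at most $4u+2r$.
- With $B=N_QL^22^{-2ks_0}\ge\|\mathbf f-\mathbf P\mathbf f\|^2$, we have $\frac12\|\mathbf f-\mathbf g\|^2-B\le u\le2\|\mathbf f-\mathbf g\|^2+2B$.
- Given $g$ and $N_Q$, the sum $\|\mathbf f-\mathbf g\|^2$ has mean $N_Q\bar e$ and variance at most $4N_Q\bar e$.

Apply Lemma 1 to the first fact with $\nu=\sqrt r$ and to the third with $\nu=1$. This gives $\bar e/8-Z\le S\le\frac92\bar e+Z$, where
$$\mathbb E[Z\mid N_Q]\lesssim2^{-2ks_0}+\frac{\sqrt r+r\epsilon_n}{N_Q+1}.$$
By (5),
$$\mathbb E\int Z\,dP\lesssim2^{-2ks_0}+\frac{2^{(j+k)d/2}}n+\frac{2^{kd}}n\,\epsilon_n .$$
By (3), the last term is $\lesssim2^{-2ks_0}+2^{kd/2}/n$. So the sum is $O(\psi_n(\bar s))$ by (2). Since $s>s_0$, the ratio $2^{k-j}$ grows as a power of $n$, and thus $2^{jd}\log n/n=o(\psi_n(\bar s))$. Apply Lemma 4. ∎

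### B.4 Upper bound in Theorem 4

**Residual regime.** Put $\gamma'=\min(\gamma,2s)$, take $2^j\asymp n^{1/(2\gamma'+d)}$, and let $\hat f=g_j$. In each $Q\in\mathcal Q_j$, accept a set $A$ that minimizes
$$\sum_{X_i\in A}\big\{(Y_i-g_j(X_i))^2-\lambda\big\}$$
on $\lfloor n/3\rfloor$ observations outside $\mathcal D_1$. The minimum is over the sets $Q\cap\{\pi<0\}$, where $\pi$ is a polynomial of degree at most $\ell$.

These sets form a class of bounded VC dimension. For such a class and a fixed function $h$, the empirical measure $\Lambda_m$ of $m$ draws from $\Lambda$ satisfies
$$\mathbb E\sup_A|(\Lambda_m-\Lambda)(h\mathrm I_A)|\lesssim(\Lambda h^2/m)^{1/2}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). So we lose $O(\sqrt{P(Q)/n})$ in expectation on $Q$, relative to any set in the class.

On a good cube, compare with $Q\cap\{\pi_Q<\lambda\}$, where $\pi_Q$ approximates $\sigma^2$ within $L2^{-j\gamma}$. On other cubes, compare with $\varnothing$. By Lemma 2 and (1),
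$$\mathbb E\mathcal R_\lambda-\mathcal R^*_{\lambda,s}\lesssim\sqrt{2^{jd}/n}+2^{-j\gamma}+2^{-2js}\asymp n^{-\gamma/(2\gamma+d)}+n^{-2s/(4s+d)} .$$

**Lack-of-fit regime.** Take the balanced levels, $\hat f=g_j$, and $\hat\sigma^2$ from Lemma 5. For $Q\in\mathcal Q_j$, compute $U_Q=U_k(g_j,Q)$ on $\mathcal D_2$ and put $\Delta_Q=\int_Q(\lambda-\hat\sigma^2)_+dx$. If $C_1p_+U_Q\le p_-\Delta_Q$, *keep* the cube and accept $Q\cap\{\hat\sigma^2<\lambda\}$. Otherwise reject all of $Q$.

Replace $\sigma^2$ by $\hat\sigma^2$ in both $\mathcal R_\lambda$ and $\mathcal R^*_{\lambda,s}$. Their difference changes by at most $2p_+\|\hat\sigma^2-\sigma^2\|_1$. After this replacement, Lemma 3 bounds the contribution of each cube as follows.

- A good cube that is kept contributes at most $p_+e_j(Q)$.
- A good cube that is rejected contributes at most $p_+\Delta_Q\lesssim U_Q\lesssim e_j(Q)+Z_Q$.
- Any other cube that is kept contributes at most $p_+e_j(Q)-p_-\Delta_Q\le C_1p_+\{Z_Q+b_k(Q)\}$.
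- Any other cube that is rejected contributes zero.

We have $\mathbb EZ_Q\lesssim t_{j+k}|Q|$. By Lemma 2, (1) and (2), the expected total is $O(\psi_n(\bar s))$. Lemma 5 and (3) bound the cost of the replacement. ∎

### B.5 Proof of Theorem 5

Compute $g$ as in Section A.4. Put $I=\lfloor\log_2n\rfloor$. For $i=0,\dots,I$, draw a batch of $m_i=\lfloor n2^{-i-1}/(I+1)\rfloor$ inputs and average $2^i$ labels at each. This uses at most $n/2$ further labels.

Put $\delta_i^2=24\cdot2^{-i}\log n$. Let $F_i(Q)$ be the fraction of the inputs of batch $i$ in $Q$ whose average label differs from $g$ by more than $\delta_i$, with $F_i(Q)=0$ if there are none. On $Q$ set $S=\sum_i\delta_i^2F_i(Q)$.

Outside an event of probability $2n^{-2}$, the averaged noise is at most $\delta_i/2$ in absolute value at every input of every batch $i$. Then $F_i(Q)$ lies between the empirical frequencies of $\{|f-g|>3\delta_i/2\}$ and $\{|f-g|>\delta_i/2\}$ in $Q$. By Lemma 1 and (5),
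$$\tfrac12P\big(|f-g|>\tfrac32\delta_i\mid Q\big)-Z_i\le F_i(Q)\le\tfrac32P\big(|f-g|>\tfrac12\delta_i\mid Q\big)+Z_i,$$
where $\mathbb E\int Z_i\,dP\lesssim2^{jd}/(m_i+1)$.

The $\delta_i^2$ halve at each step, and $\delta_0\ge2$. So for $|z|\le2$,
$$\sum_i\delta_i^2\,\mathrm I\{|z|>\tfrac32\delta_i\}\ge\tfrac29z^2-\delta_I^2,\qquad\sum_i\delta_i^2\,\mathrm I\{|z|>\tfrac12\delta_i\}\le8z^2 .$$
Hence (4) holds with $c_0=0$ and $Z=\delta_I^2+\sum_i\delta_i^2Z_i$. On the exceptional event it holds with $Z=48\log n$. Therefore $\mathbb E\int Z\,dP\lesssim2^{jd}\log^3n/n$. Apply Lemma 4 and optimize over $j$. ∎

## Appendix C. Proofs of the Lower Bounds

Let $P$ be uniform. We may give the learner a Poisson sample of mean size $2n$. A rule designed for $n$ points uses the first $n$ of them, and abstains on the exponentially unlikely event that there are fewer.

### C.1 The prior

Fix an integer $J\ge2$. By Gauss–Hermite quadrature, there is a finitely supported variable $\xi$ whose first $J$ moments equal those of $\mathcal N(0,1)$. Let $H$ bound $|\xi|$. Fix a smooth function $\omega:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on a set of measure at least $1-\delta$. Let $\omega_D$ be its rescaling to a cube $D$.

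For levels $j\le k$ and an amplitude $a\to0$, define
$$f=a\sum_{Q\in\mathcal Q_j}\zeta_Q\sum_{D\in\mathcal Q_k,\,D\subset Q}\xi_D\,\omega_D .$$
Here $\zeta_Q\sim\mathrm{Bernoulli}(\eta)$ and $\xi_D\sim\xi$ are all independent. Let $v\le1$ be bounded away from zero. We use two variance functions:
$$\text{plain: }\ \sigma^2=v,\qquad\qquad\text{masked: }\ \sigma^2=v-a^2\sum_Q\zeta_Q\sum_{D\subset Q}\omega_D^2 .$$

There is a constant $c'>0$ with the following two properties.

- If $a\le c'2^{-ks_0}$, then $f$ is $s_0$-Hölder. This follows from Taylor's formula, since the bumps are smooth and have disjoint supports.
- If $a\le c'2^{-js}$, then $f$ is $s$-regular at every point of a cube $Q$ such that $\zeta$ vanishes on $Q$ and on all adjacent cubes. Indeed, $f=0$ within distance $2^{-j}$ of such a point, and $|f|\le Ha\le L2^{-js}$ everywhere.

The second property gives
$$|\mathcal X\setminus G_s(f)|\le3^d\,2^{-jd}\sum_Q\zeta_Q.\tag{6}$$

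For $x\in D$, the prior variance of $f(x)$ is $W_0(x)=\eta a^2\omega_D^2(x)$. Let $W(x)$ be its posterior variance.

**Lemma 6.** *Put $J'=2$ in the plain case and $J'=J+1$ in the masked case. Suppose that $a^2\le v/2$ and*
$$\epsilon^2:=n^22^{-(j+k)d}a^4+n2^{-jd}a^{2J'}\le1 .$$
*Then $\mathbb E|W(x)-W_0(x)|\le Ca^2\sqrt\epsilon$ for all $x$. The constant $C$ depends only on $J$, the law of $\xi$ and the lower bound on $v$.*

*Proof.* Let $x\in D_0\subset Q$, and let $\mathbb P_0$ be the law of the data in $Q$ when $\zeta_Q=0$.

Suppose $\zeta_Q=1$. At an input $y\in D\subset Q$, put $z=a^2\omega_D^2(y)/v\le1/2$. Take the likelihood ratios of the label with respect to $\mathcal N(0,v)$ under $\xi_D=\xi$ and under $\xi_D=\xi'$. Their inner product in $L_2(\mathcal N(0,v))$ is
$$\Psi_z(\xi,\xi')=e^{z\xi\xi'}\quad\text{(plain)},\qquad\Psi_z(\xi,\xi')=\sum_{i\ge0}z^ih_i(\xi)h_i(\xi')\quad\text{(masked)}.$$
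The second identity follows from Mehler's formula, where $h_i$ are the orthonormal Hermite polynomials.

Both functions are analytic in $|z|<1$, and $\mathbb Eh_i(\xi)=0$ for $1\le i\le J$. So for independent copies $\xi,\xi'$,
$$|\Psi_z-1|\le Cz,\qquad|\mathbb E\Psi_z-1|\le Cz^{J'} .$$
For the whole Poisson sample in $D$, the inner product of the likelihood ratios is $e^{B}$, where $B=2n\int_D(\Psi_{z(y)}-1)\,dy$. Since $k\ge j$, we have $|B|\le Cn2^{-kd}a^2\le C\epsilon$. Therefore
$$\mathbb Ee^B\le1+\mathbb EB+C\,\mathbb EB^2\le1+C\big(n2^{-kd}a^{2J'}+n^22^{-2kd}a^4\big)=1+C2^{-(k-j)d}\epsilon^2 .$$

Fix $\xi_{D_0}$, average over the other coefficients, and multiply over the $2^{(k-j)d}$ subcubes of $Q$. The resulting law of the data in $Q$ has $\chi^2$-divergence at most $e^{C\epsilon+C\epsilon^2}-1$ from $\mathbb P_0$. So, given any value of $(\zeta_Q,\xi_{D_0})$, the law of these data is within $C\sqrt\epsilon$ of $\mathbb P_0$ in total variation.

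It follows that the joint law of $(\zeta_Q,\xi_{D_0})$ and the data in $Q$ is within $2C\sqrt\epsilon$ of the product of its marginals. This distance equals the expected total variation between the posterior and the prior of $(\zeta_Q,\xi_{D_0})$. The data outside $Q$ are independent of all these variables. Since $f(x)$ is a function of $(\zeta_Q,\xi_{D_0})$ bounded by $Ha$, the claim follows. ∎

Unless stated otherwise, let $j$ and $k$ be the largest integers with $a\le c'2^{-js}$ and $a\le c'2^{-ks_0}$. Then $j\le k$, $j\to\infty$, and
$$\epsilon^2\lesssim n^2a^{4+d/s+d/s_0}+na^{2J'+d/s}.$$
We take $a^2=c_1\rho_n$ in the plain case. In the masked case we take $a^2=c_1\psi_n(\bar s)$, with $J$ so large that $n\psi_n(\bar s)^{J+1}\to0$. In both cases, choosing $c_1$ last makes $\limsup_n\epsilon$ as small as we wish.

### C.2 Lower bounds in Theorems 1 and 3

The integral $\int|W-W_0|\,dx$ is a sum over $Q\in\mathcal Q_j$ of independent terms, each at most $H^2a^2|Q|$. By Lemma 6 and Chebyshev's inequality, it is at most $Ca^2\sqrt\epsilon+o_{\mathbb P}(a^2)$.

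Now take any $(\hat f,\hat A)$. Clipping $\hat f$ to $[-Ha,Ha]$ can only reduce its error, so assume it is clipped. Condition on the data and on any randomization. The restrictions of $f$ to different cubes $Q$ remain independent. Hence $\int_{\hat A}(\hat f-f)^2dx$ has conditional variance $O(a^42^{-jd})$ and conditional mean at least $\int_{\hat A}W\,dx$. Consequently,
$$\int_{\hat A}(\hat f-f)^2dx\ge\int_{\hat A}W_0\,dx-Ca^2\sqrt\epsilon-o_{\mathbb P}(a^2).\tag{7}$$

Take $v=1$, $\delta=\theta/2$ and $\eta=3^{-d}(1-\theta_*)/2$. By (6), Assumption 3 holds with prior probability tending to one. If $|\hat A|\ge\theta$, then $\int_{\hat A}W_0\,dx\ge\eta a^2\theta/2$. For small $c_1$, (7) shows that the event
$$\big\{|\hat A|<\theta\ \text{ or }\ \mathcal E(\hat f,\hat A)\ge\eta a^2\theta/4\big\}$$
has probability tending to one under the prior mixture. The supremum of its probability over the class therefore tends to one.

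The masked prior gives Theorem 1(b). The plain prior, applied to $\hat A=\{S\le q_\theta\}$, gives the lower bound $\rho_n$ in Theorem 3. If Assumption 2 is dropped, apply this bound with an $s_0$ small enough to lie in the residual regime.

For Theorem 1(c), use the plain prior with $j=k$, $\eta=1$, $a^2=c_1\psi_n(s_0)$ and $\delta=(\theta-\theta_*)/4$. Again $\epsilon$ is small. Delete all bumps whose cubes are not contained in $\{x_1\ge\theta_*+\delta\}$, and put $W_0=0$ on those cubes. Once $Ha\le L\delta^s$, every point with $x_1\le\theta_*$ is $s$-regular. If $|\hat A|\ge\theta$, then
$$\int_{\hat A}W_0\,dx\ge a^2\big(\theta-\theta_*-2\delta-o(1)\big),$$
and (7) completes the proof. ∎

### C.3 Lower bounds in Theorem 4

**The term $\rho_n$.** Use the plain prior with $\delta=1/4$, $\eta=3^{-d}/4$ and $v=\lambda-\eta a^2$. Given the data, accepting $x$ costs at least $v+W(x)$ on average, while rejecting it costs $v+\eta a^2$. Averaging over the prior and using Lemma 6,
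$$\mathbb E\mathcal R_\lambda\ge v+\mathbb E\int\min(W,\eta a^2)\,dx\ge v+\tfrac34\eta a^2-Ca^2\sqrt\epsilon .$$
By (6),
$$\mathbb E\mathcal R^*_{\lambda,s}=v+\eta a^2\,\mathbb E|\mathcal X\setminus G_s(f)|\le v+\tfrac14\eta a^2.$$
For small $c_1$, the difference is at least $\eta a^2/4\asymp\rho_n$.

**The term $n^{-\gamma/(2\gamma+d)}$.** Take $f=0$ and $2^i\asymp n^{1/(2\gamma+d)}$. Let $\sigma^2=\lambda+a'\sum_{Q\in\mathcal Q_i}\pm\,\omega_Q$ with independent uniform signs, where $a'=c2^{-i\gamma}$ for a small constant $c$. These laws belong to the class, and $G_s(f)=\mathcal X$.

Two laws that differ in one sign have Kullback–Leibler divergence $O(na'^22^{-id})\le1/2$. By Pinsker's inequality, at each $x$ with $\omega_Q(x)=1$ the learner's decision differs from the oracle's with probability at least $1/4$. Each such difference costs at least $a'$. The excess risk is therefore $\gtrsim a'$.

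**Thresholding the true variance.** Use the plain prior with $j=k$, $\eta=1$, $\delta=1/4$, $a^2=c_1\psi_n(s_0)$ and $v=\lambda-1/n$. Then $\{\sigma^2<\lambda\}=\mathcal X$ and $\mathcal R^*_{\lambda,s}\le\lambda$. By Lemma 6, the average excess risk is at least
$$\mathbb E\int W\,dx-1/n\gtrsim\psi_n(s_0).\qquad∎$$
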